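# Limits of $H_\infty$ Consensus in Large Observer Networks with Round-Robin Polling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper asks how closely distributed observers can agree when each node polls its neighbours one at a time, in a cycle of length at most $\tau$, and the estimation error must be bounded independently of the network size. The networks are strongly connected and of bounded degree, and the plant is uniformly detectable from the sensors within a fixed distance of each node. For a nontrivial prescribed accuracy and small $\tau$, the best $H_\infty$ consensus level that can be guaranteed is of order $\tau$ on two-way graphs, $\sqrt\tau$ on balanced graphs, and $1$ on general directed graphs. The lower bounds allow nonlinear protocols with unlimited messages. For linear protocols, an even degree bound, and unstable plants without imaginary eigenvalues, we find the exact leading constants of the first two laws when the error bound is finite but otherwise free. Above the resulting threshold, observers with constant gains serve all networks of the class. Below it, the error gain must grow exponentially with the number of nodes on some networks.

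## 1 Introduction

In distributed estimation, a group of sensors tracks a common process by combining local measurements with data from their neighbours. When the estimates drive a joint decision, they should be accurate and they should also agree. The $H_\infty$ consensus criterion [1] measures agreement by the $L_2$ gain from the disturbances to the differences between neighbouring estimates. Ugrinovskii and Fridman [2], building on [3], studied this criterion under Round-Robin polling. They obtained sufficient linear matrix inequality (LMI) conditions, and showed numerically that the certified level deteriorates as polling slows down.

Much is now known about the existence of convergent distributed observers [4, 5], also with sampled communication [6]. Performance limits are known for the variance of disagreement under local feedback on lattices [7]. Optimal design with a finite communication speed is known to be convex for a class of spatially invariant systems [8]. To our knowledge, none of this work determines how small the $H_\infty$ consensus level can be.

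The objective of this paper is to answer that question for large networks. On any one strongly connected network the level zero is attainable, since all nodes can wait until they hold the same data. The waiting destroys accuracy as the network grows. We therefore require an error bound that is uniform over a class of networks. Throughout, degrees are bounded and the sensors within a fixed distance of each node jointly detect the plant, although no single sensor need do so.

The first contribution, Theorem 1, is a trichotomy in the cycle length $\tau$. As $\tau\to0$, the optimal worst-case level is of order $\tau$, $\sqrt\tau$ or $1$, according to whether the graphs are two-way, balanced or unrestricted. This holds for every prescribed error level strictly between that of the best observer using a reference sensor and that of the zero estimate. In particular, on general directed graphs, fast polling cannot make the worst-case disagreement small, whatever the nodes compute and transmit.

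The main result, Theorem 2, concerns unstable plants without imaginary eigenvalues, an even degree bound $p$, and linear protocols. It locates a threshold at $\beta\sqrt p\,\tau$ for two-way graphs and at $\nu\sqrt{p\tau}$ for balanced graphs, up to a factor $1+o(1)$. The constant $\beta$ is the value of an LMI problem and $\nu^2$ is a generalized eigenvalue. Neither depends on the network. Any consensus level below the threshold forces an exponentially large error gain on some networks. The observers that reach the threshold have constant gains, as in [2], but consist of two stages.

Several tools are borrowed. The lower bounds use indistinguishability, as is customary in distributed computing [9], averaging over translations [10], and Agler's realization theorem on the bidisc [11]. The two-way observers are related to second-order diffusion [12] and proportional-integral consensus [13].

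Section 2 formulates the problem, Section 3 states the results, and Section 4 concludes. The proofs are in the Appendix.

**Notation.** The symbol $'$ denotes transposition, and $\|\cdot\|$ is the Euclidean or induced norm. For signals it is the $L_2$ or $\ell_2$ norm, with squares summed over the nodes. Matrices of size $N\times N$ act on the node index and commute with matrices acting on the local vectors. The unit delay is $z$, and $\mathbf C_+$ is the open right half-plane.

## 2 The problem formulation

### 2.1 Graph theory

Fix $p\ge2$. All graphs are strongly connected, have no self-loops, and have in-degrees and out-degrees at most $p$. The number of nodes $N$ is arbitrary, and $\mathcal V_i$ is the set of nodes that supply information to node $i$. We consider three classes:

- class $\mathrm u$, the two-way graphs, in which $j\in\mathcal V_i$ implies $i\in\mathcal V_j$;
- class $\mathrm b$, the balanced graphs, in which each node has equal in-degree and out-degree;
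- class $\mathrm d$, all graphs.

Let $\nabla\zeta$ list the differences $\zeta_j-\zeta_i$, $j\in\mathcal V_i$, and put
$$(S\zeta)_i=\frac1{2p}\sum_{j\in\mathcal V_i}(\zeta_i-\zeta_j),\qquad P=I-S,\qquad Q=I-2S .$$
On a balanced graph, $P$ and $Q$ are doubly stochastic, hence contractions, and
$$\|\nabla\zeta\|^2=4p\,\zeta'S\zeta,\qquad \|S\zeta\|^2\le\|\nabla\zeta\|^2/(4p).\tag{1}$$
On a two-way graph, $S$ is symmetric with spectrum in $[0,1]$.

Each node polls its neighbours one at a time, in cyclic order, at instants fixed in advance. Every link is polled at least once in each interval $(t,t+\tau]$, $t\ge0$. The nodes share a clock but, unlike in [2], need not poll simultaneously.

### 2.2 Distributed estimation with $H_\infty$ consensus

The plant and the measurements are
$$\dot x=Ax+Bw,\quad x(0)=x_0\in\mathbf R^n,\qquad y_i=C_ix+v_i ,$$
with $w,v_i\in L_2[0,\infty)$. Fix a reference sensor $C$ such that $(A,C)$ is detectable, and an integer $D\ge0$.

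**Assumption 1.** There is a block matrix $M=[M_{ij}]$ with $\|M\|\le1$ and $\sum_jM_{ij}C_j=C$ for all $i$, where $M_{ij}=0$ unless a path of length at most $D$ leads from $j$ to $i$.

Identical sensors $C_i=C$ satisfy this with $M=I$. More generally, it suffices that the sum of $C_j'C_j$ over the nodes within $D$ links upstream of each node be at least $(1+p+\dots+p^D)C'C$.

A *network* consists of a graph, a polling schedule, and sensors satisfying Assumption 1. A *protocol* is any deterministic rule by which node $i$ computes an estimate $\hat x_i(t)$ from its measurements and the replies it has received. The reply to a poll at time $t$ may contain everything the polled node knew before $t$. The protocol may be designed with full knowledge of the network. It is *linear* if the map $y\mapsto\hat x$ is linear.

As in [1, 2], define the disagreement cost and the disturbance energy by
$$J=\frac1N\|\nabla\hat x\|^2,\qquad \|\xi\|^2=\|w\|^2+\frac1N\sum_i\|v_i\|^2 .$$

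**Definition 1.** A protocol *attains* the consensus level $\gamma$ and the error level $\rho$, briefly $(\gamma,\rho)$, if

1. $J\le\gamma^2\|\xi\|^2$ whenever $x_0=0$;
2. $\frac1N\sum_i\|x-\hat x_i\|^2\le\rho^2(\|x_0\|^2+\|\xi\|^2)$ for all $x_0$ and all disturbances.

For $c\in\{\mathrm u,\mathrm b,\mathrm d\}$, let $\gamma_c(\tau,\rho)$ be the infimum of those $\gamma$ for which every network of class $c$ has a protocol attaining $(\gamma,\rho)$.

In the protocols constructed below, all estimates coincide when $v=0$. They therefore satisfy the first inequality for every $x_0$, and so meet the consensus condition of [2] with any weight on the initial state.

## 3 The main results

Assumption 1 provides the virtual measurements
$$\tilde y_i=\sum_jM_{ij}y_j=Cx+\tilde v_i,\qquad \|\tilde v\|\le\|v\| .$$
A vector $u_i(k)$ that depends linearly on $\tilde y_i$ up to time $(k+1)\tau$ is a sum of terms computable at the nodes $j$. It can be delivered to node $i$ by time $(k+D+1)\tau$, using messages whose size does not depend on $N$.

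Step $k$ of each recursion below is executed at that time, and all recursions start from zero. The matrices $S,P,Q$ are applied only to values posted at the preceding step, so each step needs one polling cycle.

We begin with an arbitrary plant. Let $\rho_0$ be the infimum of the error levels of a single observer
$$\dot{\tilde x}=A\tilde x+L(\tilde y-C\tilde x),\qquad \tilde x(0)=0,\qquad \tilde y=Cx+\tilde v,\tag{2}$$
over all $L$ with $A-LC$ Hurwitz. Let $\rho_1$ be the error level of the zero estimate; it is infinite unless $A$ is Hurwitz.

Let $\tilde x_i$ solve (2) with input $\tilde y_i$, and put
$$u_i(k)=\frac1\tau\int_{k\tau}^{(k+1)\tau}e^{A(k\tau-t)}\tilde x_i(t)\,dt,\qquad r=e^{-b\tau},\quad b>\|A\|.$$
For the three classes, consider
$$\begin{aligned}
\mathrm u:&\quad \zeta(k)=2re^{A\tau}P\zeta(k-1)-r^2e^{2A\tau}\zeta(k-2)+(1-r)^2u(k),\\
\mathrm b:&\quad \zeta(k)=re^{A\tau}P\zeta(k-1)+(1-r)u(k),\\
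\mathrm d:&\quad \zeta(k)=u(k).
\end{aligned}\tag{3}$$
The estimate is $\hat x_i(t)=e^{A(t-k\tau)}\zeta_i(k)$ on the interval $I_k=[(k+D+1)\tau,(k+D+2)\tau)$, and zero before $I_0$.

**Theorem 1.** Let $\rho_0<\rho<\rho_1$. There are positive constants $c_1,c_2,\tau_0$, depending only on $A,B,C,p,D,\rho$, such that for $\tau\le\tau_0$ each of the numbers
$$\frac{\gamma_{\mathrm u}(\tau,\rho)}{\tau},\qquad \frac{\gamma_{\mathrm b}(\tau,\rho)}{\sqrt\tau},\qquad \gamma_{\mathrm d}(\tau,\rho)$$
lies in $[c_1,c_2]$. The upper bounds are attained by (3). The lower bounds hold for all protocols, linear or not, already with identical sensors, degrees at most two, and the common polling instants $k\tau/2$.

For an unstable plant, a positive limit remains even when $\rho$ is allowed to be arbitrarily large. From now on, suppose that $A$ has an eigenvalue in $\mathbf C_+$ and none on the imaginary axis. Let $A_+,C_+$ be the restrictions of $A,C$ to the unstable invariant subspace, in an orthonormal basis. Define positive definite matrices $W,W_2,V$ by
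$$A_+'W+WA_+=C_+'C_+,\qquad A_+'W_2+W_2A_+=W,\qquad A_+'V+VA_+=I .$$
Let $\phi=[\phi_1\ \dots\ \phi_\kappa]$ be an orthonormal basis of the span of the entries of $e^{-A_+t}$ in $L_2[0,\infty)$. Then $\kappa\le n$, and $e^{-A_+t}=\sum_l\phi_l(t)\Theta_l$ for constant matrices $\Theta_l$. The two constants of the plant are
$$\beta^2=\min\Big\{\lambda:\ \sum_{l=1}^\kappa Y_l\Theta_l=I,\ \ \sum_{l=1}^\kappa Y_l'Y_l\le\lambda W\Big\},\qquad \nu^2=\lambda_{\max}(W_2^{-1}V).\tag{4}$$
By a Schur complement, the first problem is an LMI problem in $\lambda$ and the square matrices $Y_l$. It is feasible with $Y_l=\phi_l(0)I$, and $\beta>0$.

The constant $\beta$ arises because information on a ring travels in two directions at a bounded speed. This makes the transfer function of a protocol analytic in two variables. For a matrix function $h$ analytic in $\mathbf C_+$, of the same size as $C_+'$, write
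$$h[A_+]=\frac1{2\pi\mathrm i}\oint h(s)C_+(sI-A_+)^{-1}ds,$$
where the contour lies in $\mathbf C_+$ and encloses the spectrum of $A_+$.

**Lemma 1.** Let $g(s_1,s_2)$ be analytic on $\mathbf C_+^2$ with $\|g\|\le\Gamma$, and let $h(s)=(\partial_2g-\partial_1g)(s,s)$. If $h[A_+]$ is invertible, then $\beta\le\Gamma\,\|h[A_+]^{-1}\|$.

Next we introduce the observers. Their inputs are the cycle averages $u_i(k)=\frac1\tau\int_{k\tau}^{(k+1)\tau}\tilde y_i\,dt$. The span of $\phi$ is invariant under differentiation, so $\dot\phi=\phi A_0$ with $A_0$ Hurwitz. Put
$$A_1=-W^{-1/2}A_+'W^{1/2},\quad B_1=W^{-1/2}C_+',\quad A_2=A_0\otimes I,\quad H=\phi(0)\otimes I,$$
$$\bar A_j=e^{A_j\tau},\qquad \bar B_1=\frac1{\sqrt\tau}\int_0^\tau e^{A_1t}B_1\,dt,\qquad \bar H=\frac1{\sqrt\tau}\int_0^\tau He^{A_2t}\,dt .$$

For two-way networks, take $b>\beta$ and a minimizer in (4). Let $X=b^{-1}[Y_1'\ \dots\ Y_\kappa']'\,W^{-1/2}$, so that $\|X\|<1$. The filter is
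$$\begin{aligned}
&\bar\eta=\bar A_1\eta(k)+\bar B_1u(k),\qquad \bar\chi=\bar A_2\chi(k),\qquad \zeta(k)=b\tau\bar H\chi(k),\\
&\eta(k+1)=\bar\eta-S\big[(I+X'X)\bar\eta+4X'\bar\chi\big],\\
&\chi(k+1)=\bar\chi+X\bar\eta-S\big[X\bar\eta+(I+XX')\bar\chi\big].
\end{aligned}\tag{5}$$
Note that the disagreement in the second stage is fed back into the first.

For balanced networks, take $b>\nu$, so that $\Sigma=W_2-b^{-2}V>0$. The filter is
$$\eta(k)=\bar A_1Q\eta(k-1)+\bar B_1u(k),\qquad \zeta=\sqrt\tau\;\Phi\Big(\frac2\tau\,\frac{1-z}{1+z}\Big)\eta,\tag{6}$$
where $\Phi(s)=(sI-A_++\Sigma^{-1}W)^{-1}\Sigma^{-1}W^{1/2}$ is a local $H_\infty$ filter of the standard form [14].

**Lemma 2.** On two-way networks, (5) satisfies $\|\nabla\zeta\|\le b\sqrt p\,\tau\|u\|$. On balanced networks, (6) satisfies $\|\nabla\zeta\|\le(b+o(1))\sqrt{p\tau}\,\|u\|$ as $\tau\to0$, uniformly in the network. In both cases:

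1. For fixed $\tau$, the impulse response decays exponentially, uniformly in the network.
2. Equal inputs at all nodes give equal outputs, through an impulse response $\bar F_l$ that does not depend on the network.
3. With $C_\tau=\frac1\tau\int_0^\tau C_+e^{A_+t}dt$, the matrix $T_\tau=\sum_l\bar F_lC_\tau e^{-A_+l\tau}$ tends to $I$ as $\tau\to0$.

For small $\tau$ we may therefore define the estimate, as a vector of the unstable subspace, by
$$\hat x_i(t)=e^{A_+(t-k\tau)}T_\tau^{-1}\zeta_i(k),\qquad t\in I_k,\tag{7}$$
and by zero before $I_0$. The main result shows that these observers are asymptotically optimal.

**Theorem 2.** Suppose that $A$ has an eigenvalue in $\mathbf C_+$ and none on the imaginary axis, and that $p$ is even. Put
$$\gamma^*_{\mathrm u}=\beta\sqrt p\,\tau,\qquad \gamma^*_{\mathrm b}=\nu\sqrt{p\tau}.$$
For every $\epsilon\in(0,1)$ there is $\tau_0>0$ such that the following holds for each $\tau\le\tau_0$ and $c\in\{\mathrm u,\mathrm b\}$.

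(i) There is a finite $\rho$ such that (7), with the filter (5) or (6) respectively, attains $((1+\epsilon)\gamma_c^*,\rho)$ on every network of class $c$.

(ii) There are $\alpha>0$ and networks of class $c$, with identical sensors and arbitrarily large $N$, on which every linear protocol attaining $((1-\epsilon)\gamma_c^*,\rho)$ has $\rho\ge e^{\alpha N}$. For $c=\mathrm b$ this also holds for nonlinear protocols.

The constants $\rho$ in (i) and $\alpha$ in (ii) may depend on $\tau$ and $\epsilon$. The networks in (ii) use staggered polling instants.

**Remark 1.** The growth in (ii) cannot be made faster than exponential. Let every node predict from the vector $u_1(k)$ used in (3), starting at time $(k+D+N)\tau$, when all nodes have received it. Then $J=0$, and the error level is $e^{O(N)}$.

**Remark 2.** For $A=a>0$ and $C=1$ we have $\beta=2a$ and $\nu^2=2a$. On two-way rings, the observer (5) thus approaches the level $2\sqrt2\,a\tau$.

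Compare this with the observer of [2], with one pair of gains $L$ and $K\ge0$ for all rings, and with left and right neighbours polled alternately at the instants $k\tau/2$. Stability of the constant spatial mode requires $d=L-a>0$. Stability of the alternating mode requires $2K(1-e^{-d\tau/2})<d$, which gives $2K<d+2/\tau$. A long constant disturbance along a Laplacian eigenvector with eigenvalue $\lambda$ gives $\gamma^2\ge2\lambda L^2/(d+K\lambda)^2$. These eigenvalues are dense in $[0,4]$, so we may let $\lambda\to2d/(d+2/\tau)$ and obtain
$$\gamma^2\ge\frac{(a+d)^2}{d(d+2/\tau)}\ge\min(1,a\tau).$$
Such observers are confined to the order $\sqrt\tau$, although the order $\tau$ is attainable.

## 4 Conclusions

For bounded-degree networks satisfying Assumption 1, the best worst-case $H_\infty$ consensus level under fast Round-Robin polling is of order $\tau$, $\sqrt\tau$ or $1$, depending on the directionality of the graph. For unstable plants without imaginary eigenvalues and an even degree bound, we have located the first two thresholds to leading order among linear protocols, and approached them with constant gains. We have not determined whether nonlinear protocols can pass the two-way threshold, nor the exact constants for a prescribed finite $\rho$.

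## Appendix

### A.1 Proof of Theorem 1

*Upper bounds.* Choose $L$ so that (2) has an error level $\rho'<\rho$, and put $\Xi^2=\|x_0\|^2+\|\xi\|^2$. Extend all signals, including $x$, by zero to negative times. The errors $e_i(k)=x(k\tau)-u_i(k)$ satisfy
$$\sqrt{\tau/N}\,\|e\|\le(\rho'+O(\tau))\,\Xi .\tag{8}$$
Each recursion in (3) has the form $\zeta(k)=\sum_lf_le^{Al\tau}u(k-l)$. In class $\mathrm u$, $f_l=(1-r)^2r^lU_l(P)$, where $U_l(\cos\vartheta)=\sin((l+1)\vartheta)/\sin\vartheta$. In class $\mathrm b$, $f_l=(1-r)r^lP^l$. In class $\mathrm d$, only $f_0=I$ is nonzero.

In every case $f_l\mathbf 1=\pi_l\mathbf 1$ and $\|f_l\|\le\pi_l$, where $\mathbf 1$ is the vector of ones and $\sum_l\pi_l=1$. In the first two cases, $\pi_l=(l+1)(1-r)^2r^l$ and $\pi_l=(1-r)r^l$ respectively.

For $t\in I_k$, write $t_l=(k-l)\tau$. Then
$$\mathbf 1\otimes x(t)-\hat x(t)=\sum_l\Big(f_le^{A(t-t_l)}e(k-l)+\pi_l\,\mathbf 1\otimes\big[x(t)-e^{A(t-t_l)}x(t_l)\big]\Big).$$
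The square bracket is a prediction error over a horizon of at most $\Delta_l=(l+D+2)\tau$. Its $L_2$ norm is at most $e^{\|A\|\Delta_l}(\sqrt{\Delta_l}\|x_0\|+\Delta_l\|B\|\|w\|)$. Hence the error level is at most
$$\sum_l\pi_l\,e^{\|A\|\Delta_l}\big(\rho'+O(\tau)+\sqrt{\Delta_l}+\Delta_l\|B\|\big).$$
In class $\mathrm d$ this tends to $\rho'$ as $\tau\to0$. In the other classes it tends to an integral against the density $b^2\Delta e^{-b\Delta}$ or $be^{-b\Delta}$, and that integral tends to $\rho'$ as $b\to\infty$. Fix a large $b$. The error level is then below $\rho$ for all small $\tau$.

Since $\nabla f_l\mathbf 1=0$, by (8) it remains to bound the gain of $\sum_lz^l\nabla f_le^{Al\tau}$.

In class $\mathrm u$, use (1) and the inequality $1-\cos\vartheta\le\sin^2\vartheta$, valid for $\cos\vartheta\in[0,1]$. They give $\|\nabla U_l(P)\|\le2\sqrt p$. The gain is at most
$$\frac{2\sqrt p\,(1-r)^2}{1-re^{\|A\|\tau}}=O(\tau).$$

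In class $\mathrm b$, (1) gives $\|\zeta\|^2-\|P\zeta\|^2\ge\|\nabla\zeta\|^2/(4p)$, so $\sum_l\|\nabla P^l\zeta\|^2\le4p\|\zeta\|^2$. By the Cauchy–Schwarz inequality at each $|z|=1$, the gain is at most
$$2\sqrt p\,(1-r)\big(1-r^2e^{2\|A\|\tau}\big)^{-1/2}=O(\sqrt\tau).$$

In class $\mathrm d$, the gain is $\|\nabla\|\le2\sqrt p$.

*Lower bounds.* Since $\rho<\rho_1$, there are $x_0$, $w$ and $T$ such that
$$\delta=\|x\|_{L_2[0,T]}-\rho\,(\|x_0\|^2+\|w\|^2)^{1/2}>0 .$$
Let $y=Cx$ on $[0,T]$ and $y=0$ afterwards. In the rest of this proof, norms are taken over $[0,T]$.

Use identical sensors and the polling instants $k\tau/2$, and let a protocol attain $(\gamma,\rho)$. Let $a_i$ be the estimate at node $i$ when every node measures $y$. The error bound gives $\frac1N\sum_i\|a_i\|^2\ge\delta^2$. It also shows that zero measurements give zero estimates.

For a set of nodes $\mathcal S$, take $x_0=0$, $w=0$, and $v_i=y$ on $\mathcal S$, $v_i=0$ elsewhere. Then
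$$\|\nabla\hat x\|^2\le\gamma^2|\mathcal S|\,\|y\|^2 .\tag{9}$$
By time $T$, information crosses at most $R=\lfloor2T/\tau\rfloor+1$ links. Thus $\hat x_i=a_i$ if all nodes within $R$ links upstream of $i$ lie in $\mathcal S$, and $\hat x_i=0$ if none do. We also use the fact that a node polling $j$ and $j'$ contributes at least $\frac12\|\hat x_j-\hat x_{j'}\|^2$ to the left side of (9).

*Class $\mathrm u$.* Take a two-way ring with $N>4R+2$ and a node $i$ with $\|a_i\|\ge\delta$. Let $\mathcal S$ be the ball of radius $R$ about $i$. Along a path of $2R+1$ links, the estimate changes from $a_i$ to $0$. Hence $\delta^2/(2R+1)\le\gamma^2(2R+1)\|y\|^2$.

*Class $\mathrm b$.* Take the wrapped butterfly, with nodes $(l,\omega)\in\mathbf Z_m\times\{0,1\}^{\mathbf Z_m}$ and $m>R+1$. The node $(l,\omega)$ polls the two nodes $(l+1,\tilde\omega)$ for which $\tilde\omega$ agrees with $\omega$ outside position $l$. This graph is balanced and strongly connected.

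The sets $\mathcal H_{l,\sigma}=\{(l+1,\omega):\omega_l=\sigma\}$ partition the nodes. Choose one on which the mean of $\|a_i\|^2$ is at least $\delta^2$. Let $\mathcal S$ consist of the nodes with $\omega_l=\sigma$ in the layers $l+1,\dots,l+1+R$.

The bit $\omega_l$ does not change within $R$ links upstream of layer $l+1$. So the estimates are $a_i$ on $\mathcal H_{l,\sigma}$ and zero on $\mathcal H_{l,1-\sigma}$. Each node of layer $l$ polls one node of each set, and each polled node has two pollers. Therefore (9) gives $\delta^2\le\gamma^2(R+1)\|y\|^2$.

*Class $\mathrm d$.* Take three complete binary trees of depth $R$. Information flows towards the leaves in the first two and towards the root in the third. The $k$th leaf of the third tree polls the $k$th leaves of the other two, and the roots of the first two poll the root of the third.

Put $E=\gamma\sqrt N\|y\|$. Taking $\mathcal S$ to be the first tree shows that the norm of $a$ on its leaves is at most $\sqrt2E$. The same holds for the second tree. Taking all nodes gives $\|\nabla a\|\le E$. Hence the norm of $a$ on the leaves of all three trees is at most $4E$.

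At any other node, $a_i$ is the mean of the values at its two children plus a mean of two edge differences. The operator taking the mean over children has norm at most $1/\sqrt2$. Thus $(1-1/\sqrt2)\|a\|\le5E$, and so $\delta\le18\gamma\|y\|$.

Since $R=O(1/\tau)$, the three lower bounds follow. ∎

### A.2 Proof of Lemma 1

We use Agler's theorem [11]. Every analytic matrix function of norm at most one on the unit bidisc can be written as
$$\mathsf D+\mathsf C(I-Z\mathsf A)^{-1}Z\mathsf B,\qquad Z=z_1\Pi+z_2(I-\Pi),$$
where $\Pi$ is an orthogonal projection on a Hilbert space and $\left[\begin{smallmatrix}\mathsf A&\mathsf B\\ \mathsf C&\mathsf D\end{smallmatrix}\right]$ is unitary.

Apply this to $g/\Gamma$ with $z_j=(1-s_j)/(1+s_j)$, and differentiate on the diagonal. The result is
$$h(s)=\sum_{j,k\ge0}\mathsf X_{jk}\,\ell_j(s)\ell_k(s),\qquad \mathsf X_{jk}=\Gamma\,\mathsf C\mathsf A^j(2\Pi-I)\mathsf A^k\mathsf B,$$
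where $\ell_j(s)=\sqrt2(1-s)^j/(1+s)^{j+1}$. The series converges locally uniformly. The column $[\mathsf C\mathsf A^j]_j$ and the row $[\mathsf A^k\mathsf B]_k$ are contractions, so $\|\mathsf X\|\le\Gamma$.

The $\ell_j$ are the Laplace transforms of the orthonormal Laguerre basis $\check\ell_j$ of $L_2[0,\infty)$. By Parseval's identity, $\sum_k\|C_+\ell_k(A_+)\theta\|^2=\theta'W\theta$ for real $\theta$. Moreover, $h[A_+]=\sum_{j,k}\mathsf X_{jk}C_+\ell_k(A_+)\ell_j(A_+)$. Hence the function
$$Y(t)=\operatorname{Re}\Big(h[A_+]^{-1}\sum_j\check\ell_j(t)\sum_k\mathsf X_{jk}C_+\ell_k(A_+)\Big)$$
satisfies
$$\int_0^\infty Ye^{-A_+t}dt=I,\qquad \int_0^\infty Y'Y\,dt\le\Gamma^2\|h[A_+]^{-1}\|^2\,W .$$
By Bessel's inequality, the matrices $Y_l=\int_0^\infty\phi_lY\,dt$ are feasible in (4) with $\lambda=\Gamma^2\|h[A_+]^{-1}\|^2$. ∎

### A.3 Proof of Lemma 2

The equation for $W$ and the orthonormality of $\phi$ give
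$$A_1+A_1'+B_1B_1'=0,\qquad A_2+A_2'+H'H=0 .$$
Integrate the corresponding dissipation inequalities over $[0,\tau]$, with the constant input $u/\sqrt\tau$ in the first and the Cauchy–Schwarz inequality in the second. This gives
$$\|\bar A_1\eta+\bar B_1u\|^2\le\|\eta\|^2+\|u\|^2,\qquad \|\bar A_2\chi\|^2+\|\bar H\chi\|^2\le\|\chi\|^2.\tag{10}$$
By convergence of Riemann sums, as $\tau\to0$,
$$\sqrt\tau\sum_l\bar A_1^l\bar B_1C_\tau e^{-A_+l\tau}\to\int_0^\infty e^{A_1t}B_1C_+e^{-A_+t}dt=W^{1/2}.\tag{11}$$
Property 2 follows from $S\mathbf 1=0$.

*Filter (5).* Diagonalize $S$ orthogonally and consider an eigenvalue $\mathsf s^2\in[0,1]$. Put $\mathsf c=\sqrt{1-\mathsf s^2}$. Direct multiplication shows that
$$\begin{bmatrix}\mathsf c\,\eta(k+1)\\2\mathsf s\,\chi(k+1)\end{bmatrix}=\Omega^2\begin{bmatrix}\mathsf c\,\bar\eta\\2\mathsf s\,\bar\chi\end{bmatrix},\qquad \Omega=\begin{bmatrix}\mathsf cI&-\mathsf sX'\\ \mathsf sX&\mathsf cI\end{bmatrix}.$$
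Here $\|\Omega\|^2=\mathsf c^2+\mathsf s^2\|X\|^2\le1$. By (10), the storage function $\mathsf c^2\|\eta\|^2+4\mathsf s^2\|\chi\|^2$ increases in one step by at most $\|u(k)\|^2-4\mathsf s^2\|\bar H\chi(k)\|^2$. Sum over time and over the eigenvalues, and use (1). This yields $\|\nabla\zeta\|^2\le pb^2\tau^2\|u\|^2$.

For $0<\mathsf s<1$, the state matrix is similar to a strict contraction. For $\mathsf s=0$, it is block triangular with diagonal blocks $\bar A_1,\bar A_2$. For $\mathsf s=1$, it is block triangular with diagonal blocks $-X'X\bar A_1$ and $-XX'\bar A_2$. It is thus Schur stable on the whole compact interval $[0,1]$, which gives property 1.

For equal inputs,
$$\zeta(k)=b\tau\sum_{j,l}\bar H\bar A_2^jX\bar A_1^l\bar B_1\,u(k-1-j-l).$$
By (11),
$$T_\tau\to b\int_0^\infty He^{A_2t}XW^{1/2}e^{-A_+t}dt=\sum_lY_l\Theta_l=I .$$

*Filter (6).* The function $\Phi$ is the transfer function from $\eta$ to $q$ of the system $\dot q=A_+q+\Sigma^{-1}W^{1/2}(\eta-W^{1/2}q)$. Along its solutions,
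$$\frac d{dt}\,q'\Sigma q=\|\eta\|^2-b^{-2}\|q\|^2-\|\eta-W^{1/2}q\|^2 .$$
Hence the system is stable and $\|\Phi\|_\infty\le b$. Its bilinear transform $\Phi_\tau$ in (6) is stable and satisfies
$$\|\Phi_\tau\|_\infty\le b,\qquad \|(1-z)\Phi_\tau\|_\infty\le\tau\|s\Phi\|_\infty .$$
Property 1 follows because $\|Q\|\le1$ and $\bar A_1$ is Schur stable. The steady-state response of $\Phi$ to $W^{1/2}e^{A_+t}\theta$ is $e^{A_+t}\theta$. Also, $\Phi_\tau(e^{-s\tau})\to\Phi(s)$ locally uniformly in $\mathbf C_+$. Together with (11), this gives property 3.

Put $D_Q=(I-Q'Q)^{1/2}$. By (1),
$$\|\nabla\zeta\|^2=p\|D_Q\zeta\|^2+p\|(I-Q)\zeta\|^2 .$$
By (10), $\|\eta(k)\|^2\le\|Q\eta(k-1)\|^2+\|u(k)\|^2$. Summation gives $\|D_Q\eta\|\le\|u\|$, and so $\|D_Q\zeta\|\le b\sqrt\tau\|u\|$.

For the other term, note that $\|\eta\|\le\sum_l\|\bar A_1^l\|\|\bar B_1\|\|u\|=O(\tau^{-1/2})\|u\|$, and that
$$z(I-Q)\eta=-(1-z)\eta+(\bar A_1-I)Qz\eta+\bar B_1u .$$
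Applying $\sqrt\tau\,\Phi_\tau$ gives $\|(I-Q)\zeta\|=O(\tau)\|u\|$, uniformly in the network. ∎

### A.4 Proof of Theorem 2(i)

Let $x_+$ be the unstable spectral component of $x$, extended by zero to negative times. Call a signal *bounded* if its norm is at most a constant times $\|x_0\|+\|w\|$, where the constant may depend on $\tau$ but not on the network.

The stable component of $x$ is bounded. Hence
$$u_i(k)=C_\tau x_+(k\tau)+d(k)+\bar v_i(k),$$
where $d$ is bounded and common to all nodes, and $\tau\|\bar v\|^2\le\|v\|^2$.

Because $-A_+$ is Hurwitz, the sequence $k\mapsto x_+((k-l)\tau)-e^{-A_+l\tau}x_+(k\tau)$ is bounded, uniformly in $l$. By Lemma 2, $\zeta_i(k)-T_\tau x_+(k\tau)$ is therefore a common bounded signal plus the response to $\bar v$. The gain of that response is bounded independently of the network. The prediction in (7) has horizon at most $(D+2)\tau$ and adds a bounded error. This gives a finite $\rho$ for the whole class.

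Only $\bar v$ causes disagreement, and the matrix in (7) tends to $I$ as $\tau\to0$. By Lemma 2, the consensus level is at most $(b+o(1))\sqrt p\,\tau$ or $(b+o(1))\sqrt{p\tau}$ respectively. Take $b=(1+\epsilon/2)\beta$ or $b=(1+\epsilon/2)\nu$. ∎

### A.5 Proof of Theorem 2(ii)

Split each interval $[k\tau,(k+1)\tau)$ into $\Lambda\ge8$ equal slots, numbered modulo $\Lambda$. Every link is polled with period $\tau$ inside an assigned slot, and different links are polled at different instants. A poll in slot $j-1$ that follows a poll in slot $j$ does so after a time of at least
$$\tau'=(1-2/\Lambda)\tau .$$
All sensors equal $C$. Write $\gamma=(1-\epsilon)\gamma_c^*$.

**Balanced networks.** Take $p$ tubes, each with layers $0,\dots,m-1$ of $p$ nodes. For $l<m-1$, a node of layer $l$ polls all nodes of layer $l+1$ in its tube, in slot $l$. The $j$th node of each layer $m-1$ polls the $j$th node of layer $0$ of every tube, in any slot. The graph is strongly connected, all degrees equal $p$, and $N=p^2m$.

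Data from layer $l$ need time at least $(l-1)\tau'$ to reach layer $0$ of the same tube. Data from outside the tube need at least $T=(m-2)\tau'$.

Choose $\theta\ne0$ with $\theta'V\theta=\nu^2\theta'W_2\theta$, and let $x^\circ(t)=e^{A_+(t-T)}\theta$. In the two disturbance-free experiments $x=\pm x^\circ$, every estimate is within
$$\delta=\sqrt N\rho\,\|e^{-A_+T}\theta\|$$
of $\pm x^\circ$ in $L_2[0,T]$.

Now take $x_0=0$ and $w=0$. In layer $l$ of the first tube, let $v_i=C_+x^\circ$ up to time $T-\max(l-1,0)\tau'$, and zero afterwards. Use the negative of this in the second tube, and zero elsewhere. The function $t\mapsto\theta'e^{-A_+'t}We^{-A_+t}\theta$ is decreasing, and its integral is $\theta'W_2\theta$. Hence
$$\|v\|^2\le2p\,\theta'(2W+W_2/\tau')\theta .$$

Before time $T$, layer $0$ of the first tube cannot distinguish this experiment from $x=x^\circ$. Layer $0$ of the second tube cannot distinguish it from $x=-x^\circ$. Each of the $p^2$ nodes in the layers $m-1$ polls one node of each kind. Therefore
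$$2p^2\max\big(\|x^\circ\|_{L_2[0,T]}-\delta,\,0\big)^2\le2p\,\gamma^2\,\theta'(2W+W_2/\tau')\theta .$$
For large $\Lambda$ and small $\tau$, the right side is at most $2p^2(1-\epsilon/2)^2\theta'V\theta$. As $m\to\infty$, $\|x^\circ\|^2_{L_2[0,T]}\to\theta'V\theta$. So $\delta$ stays bounded away from zero. Since $\|e^{-A_+T}\theta\|$ decays exponentially in $m$, the claim follows. Linearity was not used.

**Two-way networks.** Take layers of $p/2$ nodes indexed by $\mathbf Z_m$, where $4\Lambda$ divides $m$. Join all nodes of consecutive layers in both directions. Links from layer $l$ to $l+1$ are polled in slot $-l$, and links from $l$ to $l-1$ in slot $l$. To reach a layer at distance $d$, data must cross $d$ consecutive boundaries in one direction. This takes time at least $(d-1)\tau'$.

*Step 1: averaging.* Let a linear protocol attain $(\gamma,\rho)$. Feed the same signal to all nodes of a layer, average the estimates over each layer, and project them orthogonally onto the unstable subspace. This defines an operator $\mathcal K$ on square-integrable signals on $\mathbf R\times\mathbf Z_m$, which ignores inputs and produces no output at negative times.

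Definition 1, with $x_0=0$ and $w=0$, gives $\|\mathcal K\|\le\rho$. There are $p^2/2$ links between consecutive layers, so convexity gives
$$\sum_l\|(\mathcal Kv)_l-(\mathcal Kv)_{l-1}\|^2\le\frac{\gamma^2}p\sum_l\|v_l\|^2 .$$

Let $\mathcal T_{t,l}$ delay a signal by $t$ and rotate it by $l$ layers. Average $\mathcal T_{t,l}^{-1}\mathcal K\mathcal T_{t,l}$ over $l\in\mathbf Z_m$ and $t\in[0,T]$, and take a weak operator limit point $\bar{\mathcal K}$ as $T\to\infty$. This operator commutes with all shifts, and it inherits causality, the delays and both norm bounds.

It is therefore a convolution over $\mathbf Z_m$ with transfer functions $F_l$, $-m/2<l\le m/2$. Put $G_l=F_l-F_{l-1}$, with indices modulo $m$. For $s\in\mathbf C_+$ and $\vartheta\in(2\pi/m)\mathbf Z$,
$$\|F_l(s)\|\le\rho\,e^{-(|l|-1)\tau'\operatorname{Re}s},\qquad \Big\|\sum_lG_l(s)e^{\mathrm il\vartheta}\Big\|\le\frac\gamma{\sqrt p}.\tag{12}$$

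Consider the input equal in every layer to $C_+e^{A_+t}\theta$ for $t\le0$ and to zero afterwards. Delayed by $t_0$, it agrees on $[0,t_0]$ with the disturbance-free measurement from $x_0=e^{-A_+t_0}\theta$. This initial state tends to zero as $t_0\to\infty$. By the error bound, the response of $\bar{\mathcal K}$ is exactly $e^{A_+t}\theta$ for $t\le0$. Thus $F=\sum_lF_l$ satisfies
$$F[A_+]=I .\tag{13}$$

*Step 2: extension to all spatial frequencies.* Put $m_1=m/\Lambda$, $m_2=m/4$ and
$$\omega_l=\frac{\max(m_2-|l|,0)-\max(m_1-|l|,0)}{m_2-m_1}.$$
The Fejér kernel $\sum_l\max(m_j-|l|,0)e^{\mathrm il\vartheta}$ is nonnegative and has mean $m_j$ over every translate of the frequency grid. Convolving over the grid in (12) gives, for every real $\vartheta$,
$$\Big\|\sum_l\omega_lG_l(s)e^{\mathrm il\vartheta}\Big\|\le\Gamma:=\frac{\Lambda+4}{\Lambda-4}\cdot\frac\gamma{\sqrt p}.\tag{14}$$

*Step 3: a function of two variables.* With $s=(s_1+s_2)/2$, define
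$$g(s_1,s_2)=e^{-2\tau's}\sum_l\omega_lG_l(s)\,e^{l\tau'(s_1-s_2)/2}.$$
By (12), $\|G_l(s)\|\le2\rho e^{-(|l|-2)\tau'\operatorname{Re}s}$. Since $|\operatorname{Re}(s_1-s_2)|\le2\operatorname{Re}s$, the function $g$ is bounded and analytic on $\mathbf C_+^2$. By (14), $\|g\|\le\Gamma$ whenever $\operatorname{Re}s_1=\operatorname{Re}s_2$. The maximum principle for bounded functions on a half-plane, applied in each variable, gives $\|g\|\le\Gamma$ everywhere.

Differentiation and summation by parts give
$$h(s)=(\partial_2g-\partial_1g)(s,s)=\tau'e^{-2\tau's}\sum_l\big[(l+1)\omega_{l+1}-l\omega_l\big]F_l(s).$$
The bracket equals one for $|l|<m_1$, and its modulus never exceeds three. Hence $h=\tau'e^{-2\tau's}(F+\mathcal R)$, where
$$\|\mathcal R(s)\|\le4m\rho\,e^{-(m_1-1)\tau'\operatorname{Re}s}.\tag{15}$$
By (13), $h[A_+]=\tau'(I+\mathcal R[A_+])e^{-2\tau'A_+}$.

*Step 4: conclusion.* Choose $\Lambda$ large and $\tau_0$ small, so that for $\tau\le\tau_0$,
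$$(1-\epsilon)\,\frac{\Lambda+4}{\Lambda-4}\cdot\frac\tau{\tau'}\,\|e^{2\tau'A_+}\|<1-\frac\epsilon2 .$$
If $\|\mathcal R[A_+]\|\le\epsilon/2$, then Lemma 1 gives
$$\beta\le\frac{\Gamma\,\|e^{2\tau'A_+}\|}{\tau'(1-\epsilon/2)}<\beta,$$
which is impossible. Thus $\|\mathcal R[A_+]\|>\epsilon/2$.

Evaluating (15) on a fixed contour in $\mathbf C_+$ now yields $\rho\ge c_3m^{-1}e^{c_4m}$, with $c_3,c_4>0$ independent of $m$ and of the protocol. Since $N=mp/2$, the theorem follows. ∎
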